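\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=2pt,partopsep=0pt,itemsep=0pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sL}{\mathbb{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Hpp}{\cH_{++}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mF}{\mathbf{F}}
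\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mO}{\mathbf{O}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\tg}{\tilde{g}}
\newcommand{\te}{\tilde{e}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sqn}[1]{\lVert #1\rVert^2}
\newcommand{\msum}{{\textstyle\sum}}
\newcommand{\at}[2]{\overset{\text{(#1)}}{#2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}

\title{A Short Proof of the Optimal Rate\\ for Projection-Free Adaptive SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \citet{kovalev2026optimal} recently proved that an accelerated version of Leon, the projection-free matrix optimizer of \citet{jiang2026adaptive}, attains the optimal rate in stochastic convex H\"older smooth optimization. That proof needs second-order estimates for the trace square root, a stability bound for its gradient, and a self-bounding argument with Bregman divergences. We prove the same theorem, for the same algorithm and under the same assumptions, without any of these. We complete one square and use the resulting inequality at three test points. We then pass to function values through auxiliary points that are chosen after the algorithm has stopped. The constants are smaller than before, and the regret bound for Leon with unbounded gradients follows in two lines.
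\end{abstract}

\section{Introduction}

Adaptive gradient methods build their preconditioner from the gradients they have seen. The preconditioner is diagonal in the usual form of AdaGrad \citep{duchi2011adaptive}, and it multiplies a matrix variable from the left in One-sided Shampoo, or ASGO \citep{xie2025structured,an2025asgo}. In the matrix case, keeping the iterates in a spectral norm ball takes an expensive weighted projection. Leon \citep{jiang2026adaptive} avoids this step, because its closed-form update never leaves the ball. \citet[Theorem~5]{kovalev2026optimal} combined Leon with Nesterov acceleration and showed that $N$ iterations give the expected error
\begin{equation}\label{eq:rate}
  \cO\left[\frac{\cL\cR^{1+\nu}}{N^{(1+3\nu)/2}} + \frac{\sigma\cR}{N^{1/2}} + \frac{\delta\cR\dim\cX}{N^2}\right]
\end{equation}
for a convex $(\cL,\nu)$-H\"older smooth function on a ball of radius $\cR$ in a Euclidean space $\cX$. Here $\sigma$ is the noise level, and the parameter $\delta>0$ may be as small as we like. Leon has since served as a building block for other methods \citep{kovalev2026stochastic}, but we know of no other proof of \eqref{eq:rate} for this algorithm. The original proof consists of seven lemmas and an intermediate theorem, and it falls into two parts.

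\textbf{Regret of Leon.}
\citet{jiang2026adaptive} derive their regret bound from four properties of a smoothed trace norm: feasibility, dominance, upper stability, and smoothness. To allow unbounded gradients, \citet{kovalev2026optimal} adds a fifth property, gradient stability. Verifying the five properties involves first and second differentials of the trace square root, an integral representation, and computations with non-commuting square roots. On the other hand, \citet[Section~4.2]{jiang2026adaptive} observe that Leon is Follow-the-Leader for an augmented matrix, and they use this to derive and implement the update. Follow-the-Leader has a very short analysis \citep{kalai2005efficient}, which is known to benefit from the curvature of the decision set \citep{huang2017following}. This suggests our first question.
\begin{question}\label{q1}
  Can the required regret bounds be read off directly from the augmented linear problem?
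\end{question}

\textbf{From regret to function values.}
Accelerated universal methods, such as UniXGrad \citep{kavis2019unixgrad}, accumulate differences of gradients. Their analysis offsets these differences against negative quadratic terms, as in optimistic online learning \citep{rakhlin2013optimization}. See \citet{rodomanov2024universality,zhao2025gradient} for H\"older smooth problems with scalar stepsizes. For general preconditioners, \citet{kovalev2026optimal} bounds the regret by the trace of the preconditioner, the trace by gradient differences, and the gradient differences by fractional powers of Bregman divergences. The divergences are then absorbed using the inequalities of H\"older and Young. This leads to our second question.
\begin{question}\label{q2}
  Can the rate \eqref{eq:rate} be deduced from the regret bound by applying the definitions of convexity and H\"older smoothness directly?
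\end{question}

\textbf{Summary of contributions.}
The answer to both questions is yes.
\begin{enumerate}[label=\bfseries(\roman*)]
  \item In Section~\ref{sec:leon}, we complete a square to solve the augmented problem with a quadratic remainder (Lemma~\ref{lem:square}). This one inequality replaces all five properties above, as well as the AdaGrad-type summation bound.
  \item In Section~\ref{sec:convex}, we construct auxiliary points at which the regret is at most $\delta\cR\dim\cX$ (Lemma~\ref{lem:points}). The rate \eqref{eq:rate} follows by using convexity and smoothness at these points (Theorem~\ref{thm:convex}). The argument is the same for every $\nu\in[0,1]$, and no Bregman divergence appears.
  \item Along the way, we recover the online regret bound of \citet[Theorem~3]{kovalev2026optimal}, with a smaller constant and without its additive terms (Theorem~\ref{thm:online}).
\end{enumerate}
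The algorithms and the rates belong to the works cited above, and our contribution is the proof. Besides basic linear algebra and the inequalities of Cauchy--Schwarz and Jensen, we use one external result, the monotonicity of the operator square root \citep[Theorem~2.6]{carlen2010trace}:
\begin{equation}\label{eq:LH}
  \mO\preceq\mA\preceq\mF \quad\Longrightarrow\quad \mA^{1/2}\preceq\mF^{1/2}.
\end{equation}

\textbf{Notation.}
Throughout, $\cX$ is a finite-dimensional Euclidean space, and $\sL$ is the space of linear operators on $\cX$ with the inner product $\ip{\mA}{\mF}=\tr(\mA\mF^*)$. We write $\mI$ and $\mO$ for the identity and zero operators, and $\preceq$ for the L\"owner order. For $\mA\succeq\mO$, we put $\sqn{x}_{\mA}=\ip{x}{\mA x}$ if $x\in\cX$, and $\sqn{\mZ}_{\mA}=\ip{\mZ}{\mA\mZ}=\ip{\mA}{\mZ\mZ^*}$ if $\mZ\in\sL$. The symbol $\sum_k$ stands for $\sum_{k=0}^K$.

\section{Preliminaries}\label{sec:pre}

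As in the unified approach of \citet{gupta2017unified}, the preconditioners lie in a linear space $\cH$ of self-adjoint operators. Let $\Hpp$ be the set of its positive definite elements, and let $\proj_\cH$ be the orthogonal projection onto $\cH$. We keep Assumption~1 of \citet{kovalev2026optimal}.

\begin{assumption}\label{ass:H}
  \textbf{(i)} $\mI\in\cH$. \textbf{(ii)} $\mA\mF\mA\in\cH$ whenever $\mA,\mF\in\cH$. \textbf{(iii)} $\proj_\cH$ maps positive definite operators to positive definite operators.
\end{assumption}

This assumption is in force everywhere below. For $z\in\cX$ and $\cR>0$, define
\begin{equation}\label{eq:Pi}
  \Pi(z)=\proj_\cH\bigl(z\ip{z}{\cdot}\bigr)
  \qquad\text{and}\qquad
  Q_\cR=\{x\in\cX:\Pi(x)\preceq\cR^2\mI\}.
\end{equation}
Thus $Q_\cR$ is the ball of radius $\cR$ for the norm $\rho(x)=\norm{\Pi(x)^{1/2}}_{\mathrm{op}}$ used by \citet{kovalev2026optimal}. In the main example, $\cX=\R^{m\times n}$ and $\cH$ consists of left multiplications by symmetric matrices. Then $\Pi(G)$ is left multiplication by $GG^\top/n$, and $Q_\cR$ is a spectral norm ball. The routine Lemma~\ref{lem:H} says that in general, too, we may compute with $\Pi(z)$ as we would with $GG^\top$.

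\begin{lemma}\label{lem:H}
  For all $\mA\in\cH$ and $z\in\cX$, we have
  \begin{equation}\label{eq:rules}
    \Pi(z)\succeq\mO,\qquad \ip{\mA}{\Pi(z)}=\ip{z}{\mA z},\qquad \Pi(\mA z)=\mA\Pi(z)\mA.
  \end{equation}
  The set $\Hpp$ is closed under square roots and inverses. The set $Q_\cR$ is convex, compact, and symmetric about the origin.
\end{lemma}

Next, we recall the update of Leon. Take vectors $g_0,g_1,\ldots\in\cX$ and operators $\mS_{-1}\preceq\mS_0\preceq\cdots$ in $\Hpp$. Put $m_{-1}=0$ and $m_k=m_{k-1}+g_k$. For $k\geq-1$, define
\begin{equation}\label{eq:leon}
  \mT_k=\mS_k^{1/2},\qquad
  \mH_k=[\Pi(m_k)+\mS_k]^{1/2},\qquad
  x_{k+1}=-\cR\mH_k^{-1}m_k.
\end{equation}
In particular, $x_0=0$ and $\mH_{-1}=\mT_{-1}$. By \eqref{eq:LH}, the sequence $\mT_k$ is non-decreasing and $\mT_k\preceq\mH_k$.

\section{Simplified Analysis of Leon}\label{sec:leon}

\subsection{The Augmented Problem and the Key Inequality}

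Following \citet{jiang2026adaptive}, we append an operator to the decision variable. The augmented decision set is
\begin{equation}
  \cC=\{(y,\mZ)\in\cX\times\sL:\Pi(y)+\mZ\mZ^*\preceq\mI\}.
\end{equation}
Lemma~\ref{lem:square} maximizes a linear function over $\cC$. It is a version, with a remainder term, of the classical extremal property of the polar factor of a matrix \citep{fan1955metric}.

\begin{lemma}\label{lem:square}
  Let $m\in\cX$, $\mT\in\Hpp$, and $\mH=[\Pi(m)+\mT^2]^{1/2}$. Every $(y,\mZ)\in\cC$ satisfies
  \begin{equation}\label{eq:square}
    \ip{m}{y}+\ip{\mT}{\mZ}\leq\tr\mH-\tfrac12\sqn{y-\mH^{-1}m}_{\mH}.
  \end{equation}
  The pair $(\mH^{-1}m,\mH^{-1}\mT)$ lies in $\cC$ and attains equality.
\end{lemma}

The last statement shows that the iterates \eqref{eq:leon} lie in $Q_\cR$. The lemma also identifies \eqref{eq:leon} with the update $x_{k+1}=-\nabla\Psi_k^*(m_k)$ of \citet{kovalev2026optimal}, where $\Psi_k^*(m)=\eta\tr\bigl([\Pi(m)+\mS_k]^{1/2}\bigr)$ and $\eta=\cR$. Indeed, it writes $\Psi_k^*$ as a maximum of affine functions of $m$, with the subgradient $\cR[\Pi(m)+\mS_k]^{-1/2}m$. This subgradient is continuous in $m$, so it is the gradient.

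\subsection{Regret Bounds from Three Test Points}

The first two test points in \eqref{eq:square} are the next leader and the comparator. They give Theorem~\ref{thm:BTL}, which is the Be-the-Leader argument of \citet{kalai2005efficient} with the remainder retained.

\begin{theorem}\label{thm:BTL}
  For every $x\in Q_\cR$, the iterates \eqref{eq:leon} satisfy
  \begin{equation}
    \msum_k\ip{g_k}{x_{k+1}-x}\leq\cR\tr\mT_K-\msum_k\tfrac{1}{2\cR}\sqn{x_{k+1}-x_k}_{\mT_{k-1}}.
  \end{equation}
\end{theorem}

The negative terms are weighted by the old operator $\mT_{k-1}$, which may be tiny compared with the newest gradients. This lag is the reason why the earlier proofs need either a gradient bound or gradient stability. We deal with it by a third test point, of the form $(y,\mI-\Pi(y))$. The resulting Lemma~\ref{lem:lag} permits an arbitrarily old weight $\mA$.

\begin{lemma}\label{lem:lag}
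  Let $d\in\cX$, let $\mA\preceq\mT$ be operators in $\Hpp$, and let $\mT_+=[\Pi(d)+\mT^2]^{1/2}$. For all $x,x'\in Q_\cR$, we have
  \begin{equation}
    \ip{d}{x'-x}\leq\tfrac{1}{2\cR}\sqn{x'-x}_{\mA}+2\cR\tr(\mT_+-\mA).
  \end{equation}
\end{lemma}

\subsection{Application to Online Optimization}

The online version of Leon accumulates the gradients themselves in $\mS_k$. Its regret bound is the sum of Theorem~\ref{thm:BTL} and Lemma~\ref{lem:lag}. Section~\ref{sec:convex} does not depend on this result.

\begin{theorem}\label{thm:online}
  Let $\mS_{-1}=\delta^2\mI$ with $\delta>0$, and let $\mS_k=\mS_{k-1}+\Pi(g_k)$. For arbitrary $g_0,\dots,g_K\in\cX$, the iterates \eqref{eq:leon} satisfy
  \begin{equation}
    \max_{x\in Q_\cR}\msum_k\ip{g_k}{x_k-x}\leq3\cR\tr\bigl(\mS_K^{1/2}\bigr).
  \end{equation}
\end{theorem}

\section{Accelerated Leon for Convex Problems}\label{sec:convex}

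\subsection{Problem and Assumptions}

We turn to the problem $f^*=\min_{x\in Q_\cR}f(x)$, where $f\colon\cX\to\R$, and we let $x^*$ be a solution. Fix $\mB\in\Hpp$ with $\tr\mB=1$. The two assumptions below are Assumptions~3 and~4 of \citet{kovalev2026optimal}. We spell out H\"older smoothness as in \citet[Assumption~2]{kovalev2025sgd}. The other common definition, $\norm{\nabla f(x')-\nabla f(x)}_{\mB^{-1}}\leq\cL\norm{x'-x}_{\mB}^\nu$, implies this one by integration along a segment, so it is covered as well.

\begin{assumption}\label{ass:f}
  The function $f$ is convex, with subgradients $\nabla f(x)\in\partial f(x)$. There are $\cL>0$ and $\nu\in[0,1]$ such that, for all $x,x'\in\cX$,
  \begin{equation}\label{eq:holder}
    f(x')\leq f(x)+\ip{\nabla f(x)}{x'-x}+\tfrac{\cL}{1+\nu}\norm{x'-x}_{\mB}^{1+\nu}.
  \end{equation}
\end{assumption}

\begin{assumption}\label{ass:noise}
  Given $x\in\cX$ and a sample $\xi\sim\cD$, the oracle returns $\nabla_\xi f(x)=\nabla f(x)+n_\xi(x)$, where $\E[n_\xi(x)]=0$ and $\E\sqn{n_\xi(x)}_{\mB^{-1}}\leq\sigma^2$.
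\end{assumption}

\subsection{The Algorithm and Its Optimal Rate}

Algorithm~\ref{alg} is Algorithm~2 of \citet{kovalev2026optimal} with $\eta=\cR$. It implements acceleration through the rescaled functions of \citet{kovalev2024linear},
\begin{equation}\label{eq:fk}
  f_k(x)=\alpha_k^2f\bigl(x/\alpha_k+(1-1/\alpha_k)\ox_k\bigr),\qquad\alpha_k\geq1.
\end{equation}
The gradient $\nabla f_k(x)$ and its estimate $\nabla_\xi f_k(x)$ are $\alpha_k$ times those of $f$ at the inner point. Hence $f_k$ satisfies Assumptions~\ref{ass:f} and~\ref{ass:noise} with the constants $\cL\alpha_k^{1-\nu}$ and $\sigma\alpha_k$.

\begin{algorithm}[t]
  \caption{Accelerated Leon \citep{kovalev2026optimal}}
  \label{alg}
  \begin{algorithmic}[1]
    \State $x_0=\ox_0=0$, \ $m_{-1}=0$, \ $\mS_0=\delta^2\mI$
    \For{$k=0,\dots,K$}
    \State draw fresh independent samples $\xi_k,\xi'_{k+1}\sim\cD$
    \State $g_k=\nabla_{\xi_k}f_k(x_k)$, \ $m_k=m_{k-1}+g_k$
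    \State $x_{k+1}=-\cR[\Pi(m_k)+\mS_k]^{-1/2}m_k$
    \State $\ox_{k+1}=x_{k+1}/\alpha_k+(1-1/\alpha_k)\ox_k$
    \State $\tg_{k+1}=\nabla_{\xi'_{k+1}}f_k(x_{k+1})$, \ $d_k=\tg_{k+1}-g_k$
    \State $\mS_{k+1}=\mS_k+\Pi(d_k)$
    \EndFor
    \State \textbf{output:} $\ox_{K+1}$
  \end{algorithmic}
\end{algorithm}

With the convention $\mS_{-1}=\delta^2\mI$, the points $x_k$ are the iterates \eqref{eq:leon}. To link them to function values, we go from $x_{k+1}$ to $x^*$ through an arbitrary point $w\in\cX$ and through $x_k$. Convexity and \eqref{eq:holder} give
\begin{equation}\label{eq:three}
  \begin{aligned}
    f_k(x_{k+1})-f_k(w)&\leq\ip{\nabla f_k(x_{k+1})}{x_{k+1}-w},\\
    f_k(w)-f_k(x_k)&\leq\ip{\nabla f_k(x_k)}{w-x_k}+\tfrac{\cL\alpha_k^{1-\nu}}{1+\nu}\norm{w-x_k}_{\mB}^{1+\nu},\\
    f_k(x_k)-f_k(x^*)&\leq\ip{\nabla f_k(x_k)}{x_k-x^*}.
  \end{aligned}
\end{equation}
Optimizing the sum of the first two lines over $w$ is the textbook proof of cocoercivity \citep[cf.][Theorem~2.1.5]{nesterov2018lectures}. We instead choose the points $w=w_k$ for all $k$ together, so that they cancel the regret. Lemma~\ref{lem:points} shows that the total squared displacement needed for this does not grow with $K$.

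\begin{lemma}\label{lem:points}
  For any run of Algorithm~\ref{alg}, put $w_k=x_k+5\cR\mT_{K+1}^{-1}d_k$. For every $x\in Q_\cR$, we have
  \begin{equation}\label{eq:points}
    \msum_k\bigl[\ip{g_k}{w_k-x}+\ip{\tg_{k+1}}{x_{k+1}-w_k}\bigr]\leq\delta\cR\dim\cX
    \qquad\text{and}\qquad
    \msum_k\sqn{w_k-x_k}_{\mB}\leq25\cR^2.
  \end{equation}
\end{lemma}

The points $w_k$ depend on future samples. This does no harm, because \eqref{eq:three} and \eqref{eq:points} hold for every realization, and we eliminate $w_k$ before taking expectations. Combining the two gives the main theorem.

\begin{theorem}[Theorem~5 of \citealp{kovalev2026optimal}, with explicit constants]\label{thm:convex}
  Suppose that Assumptions~\ref{ass:H}--\ref{ass:noise} hold. Run Algorithm~\ref{alg} with any $\delta>0$ and with $\alpha_k=1+k/2$. For every $K\geq0$, we have $\ox_{K+1}\in Q_\cR$ and
  \begin{equation}\label{eq:main}
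    \E[f(\ox_{K+1})-f^*]\leq
    \frac{50\cL\cR^{1+\nu}}{(K+1)^{(1+3\nu)/2}}
    +\frac{15\sigma\cR}{(K+1)^{1/2}}
    +\frac{4\delta\cR\dim\cX}{(K+1)^2}.
  \end{equation}
  In particular, the expected error is at most $\epsilon$ after
  \begin{equation}\label{eq:complexity}
    \cO\left[\left(\frac{\cL\cR^{1+\nu}}{\epsilon}\right)^{\frac{2}{1+3\nu}}
    +\left(\frac{\sigma\cR}{\epsilon}\right)^2
    +\left(\frac{\delta\cR\dim\cX}{\epsilon}\right)^{\frac12}\right]
  \end{equation}
  iterations, rounded up to an integer.
\end{theorem}

The shorter proof loses nothing. It covers every space $\cH$ allowed by Assumption~\ref{ass:H}, including scalar, diagonal, and one-sided matrix preconditioners. Its last inequality, \eqref{eq:final}, has the same form as the last inequality of the original proof, with the coefficients $1$, $5\sqrt2$, and $25/2$ in place of $5$, $8$, and $16$.

\newpage
\appendix

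\section{Proofs for Sections~\ref{sec:pre} and~\ref{sec:leon}}

\subsection{Proof of Lemma~\ref{lem:H}}

The first relation in \eqref{eq:rules} follows from Assumption~\ref{ass:H}(iii) by continuity, and the second is the defining property of the projection. Both sides of the third lie in $\cH$, and both have the inner product $\ip{z}{\mA\mF\mA z}$ with each $\mF\in\cH$, because $\mA\mF\mA\in\cH$. Hence they are equal.

Since $\mA^{j+2}=\mA\mA^j\mA$, the space $\cH$ contains all polynomials in $\mA$. For $\mA\in\Hpp$, these include $\mA^{1/2}$ and $\mA^{-1}$, by interpolation on the spectrum.

The set $Q_\cR$ is closed and symmetric, and it is bounded because $\sqn{x}=\tr\Pi(x)$. It is convex because, for each $v\in\cX$, the quadratic form $x\mapsto\ip{v}{\Pi(x)v}$ is non-negative and hence convex.\qed

\subsection{Proof of Lemma~\ref{lem:square}}

Put $\hat y=\mH^{-1}m$ and $\hat\mZ=\mH^{-1}\mT$. By Lemma~\ref{lem:H},
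\[
  \Pi(\hat y)+\hat\mZ\hat\mZ^*=\mH^{-1}[\Pi(m)+\mT^2]\mH^{-1}=\mI,
\]
so $(\hat y,\hat\mZ)\in\cC$. For any $(y,\mZ)\in\cC$, we have
\begin{align*}
  \sqn{y-\hat y}_{\mH}+\sqn{\mZ-\hat\mZ}_{\mH}
  &\at{a}{=}\ip{\mH}{\Pi(y)+\mZ\mZ^*}+\ip{\mH}{\Pi(\hat y)+\hat\mZ\hat\mZ^*}-2\ip{m}{y}-2\ip{\mT}{\mZ}\\
  &\at{b}{\leq}2\tr\mH-2\ip{m}{y}-2\ip{\mT}{\mZ},
\end{align*}
where (a) expands the squares using \eqref{eq:rules}, and (b) uses the definition of $\cC$. Dropping $\sqn{\mZ-\hat\mZ}_{\mH}\geq0$ gives \eqref{eq:square}. At $(\hat y,\hat\mZ)$, the dropped term vanishes and (b) is an equality.\qed

\subsection{Proof of Theorem~\ref{thm:BTL}}

Let $(y_k,\mZ_k)=(\mH_k^{-1}m_k,\mH_k^{-1}\mT_k)\in\cC$, so that $x_{k+1}=-\cR y_k$. For $k\geq0$, we have
\begin{align*}
  \tr\mH_k-\ip{g_k}{y_k}
  &\at{a}{=}\ip{m_{k-1}}{y_k}+\ip{\mT_{k-1}}{\mZ_k}+\ip{\mT_k-\mT_{k-1}}{\mZ_k}\\
  &\at{b}{\leq}\tr\mH_{k-1}-\tfrac12\sqn{y_k-y_{k-1}}_{\mT_{k-1}}+\ip{\mT_k-\mT_{k-1}}{\mZ_k}\\
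  &\at{c}{\leq}\tr\mH_{k-1}-\tfrac12\sqn{y_k-y_{k-1}}_{\mT_{k-1}}+\tr(\mT_k-\mT_{k-1}),
\end{align*}
where (a) is the equality case of Lemma~\ref{lem:square} for $(m_k,\mT_k)$; (b) uses \eqref{eq:square} for $(m_{k-1},\mT_{k-1})$ at the test point $(y_k,\mZ_k)$, together with $\mH_{k-1}\succeq\mT_{k-1}$; and (c) uses $\mT_k-\mT_{k-1}\succeq\mO$ and $\norm{\mZ_k}_{\mathrm{op}}\leq1$. We sum over $k$, recall that $\mH_{-1}=\mT_{-1}$, and multiply by $\cR$:
\[
  \cR\tr\mH_K+\msum_k\ip{g_k}{x_{k+1}}\leq\cR\tr\mT_K-\msum_k\tfrac{1}{2\cR}\sqn{x_{k+1}-x_k}_{\mT_{k-1}}.
\]
Finally, \eqref{eq:square} for $(m_K,\mT_K)$ at the test point $(-x/\cR,\mO)$ gives $-\sum_k\ip{g_k}{x}\leq\cR\tr\mH_K$.\qed

\begin{remark}
  Theorem~2 of \citet{kovalev2026optimal} is not needed here, but it follows from the same computation. Put $\mS_{-1}=\mS_0$ and $\mF=\mT_k-\mT_{k-1}$, and replace step (c) by
  \[
    \ip{\mF}{\mZ_k}+\tfrac14\sqn{y_k-y_{k-1}}_{\mF}
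    \leq\tfrac12\ip{\mF}{\mI+\mZ_k\mZ_k^*+\Pi(y_k)+\Pi(y_{k-1})}\leq\tfrac32\tr\mF.
  \]
  This bounds $\sum_k\ip{g_k}{x_{k+1}-x}$ by $\cR\tr\mT_0+\frac32\cR\tr\mT_K-\sum_k\frac{1}{4\cR}\sqn{x_{k+1}-x_k}_{\mT_k}$, as stated there.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:lag}}

Put $y=(x'-x)/(2\cR)$ and $\mZ=\mI-\Pi(y)$. Since $Q_\cR$ is convex and symmetric, $y\in Q_1$. Hence $\mO\preceq\mZ\preceq\mI$, which gives $\mZ^2\preceq\mZ$ and therefore $(y,\mZ)\in\cC$. Then
\[
  \tr\mT_+
  \at{a}{\geq}\ip{d}{y}+\ip{\mT}{\mZ}
  \at{b}{\geq}\ip{d}{y}+\ip{\mA}{\mZ}
  \at{c}{=}\ip{d}{y}+\tr\mA-\sqn{y}_{\mA},
\]
where (a) uses \eqref{eq:square} for $(d,\mT)$; (b) uses $\mT\succeq\mA$ and $\mZ\succeq\mO$; and (c) uses \eqref{eq:rules}. Multiplying by $2\cR$ gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:online}}

Lemma~\ref{lem:lag} with $d=g_k$ and $\mA=\mT=\mT_{k-1}$ gives
\[
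  \ip{g_k}{x_k-x_{k+1}}\leq\tfrac{1}{2\cR}\sqn{x_{k+1}-x_k}_{\mT_{k-1}}+2\cR\tr(\mT_k-\mT_{k-1}).
\]
Sum over $k$ and add the inequality of Theorem~\ref{thm:BTL}.\qed

\section{Proofs for Section~\ref{sec:convex}}

\subsection{Proof of Lemma~\ref{lem:points}}

Put $u_k=\mT_{K+1}^{-1}d_k$, so that $w_k=x_k+5\cR u_k$. Since $\sum_k\Pi(d_k)=\mT_{K+1}^2-\delta^2\mI$ and $\mT_{K+1}\succeq\delta\mI$, Lemma~\ref{lem:H} gives
\begin{equation}\label{eq:u}
  \begin{aligned}
    \msum_k\sqn{u_k}_{\mB}&=\ip{\mB}{\msum_k\Pi(u_k)}=\ip{\mB}{\mI-\delta^2\mT_{K+1}^{-2}}\leq1,\\
    \msum_k\ip{d_k}{u_k}&=\ip{\mT_{K+1}^{-1}}{\mT_{K+1}^2-\delta^2\mI}\geq\tr\mT_{K+1}-\delta\dim\cX.
  \end{aligned}
\end{equation}
The first line proves the second claim. For the first claim, we have
\begin{align*}
  &\msum_k\bigl[\ip{g_k}{w_k-x}+\ip{\tg_{k+1}}{x_{k+1}-w_k}\bigr]\\
  &\qquad\at{a}{=}\msum_k\bigl[\ip{g_k}{x_{k+1}-x}+\ip{d_k}{x_{k+1}-x_k}\bigr]-5\cR\msum_k\ip{d_k}{u_k}\\
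  &\qquad\at{b}{\leq}\cR\tr\mT_K+2\cR\msum_k\tr(\mT_{k+1}-\mT_{k-1})-5\cR\msum_k\ip{d_k}{u_k}\\
  &\qquad\at{c}{\leq}5\cR\tr\mT_{K+1}-4\delta\cR\dim\cX-5\cR\msum_k\ip{d_k}{u_k}
  \at{d}{\leq}\delta\cR\dim\cX,
\end{align*}
where (a) uses $\tg_{k+1}=g_k+d_k$; (b) uses Theorem~\ref{thm:BTL} and Lemma~\ref{lem:lag} with $(d,\mA,\mT,\mT_+)=(d_k,\mT_{k-1},\mT_k,\mT_{k+1})$, whose quadratic terms cancel; (c) telescopes the sum, using $\mT_{-1}=\mT_0=\delta\mI$ and $\mT_K\preceq\mT_{K+1}$; and (d) uses \eqref{eq:u}.\qed

\subsection{Proof of Theorem~\ref{thm:convex}}

\textbf{Telescoping.}
This step is standard and is the same as in \citet[Lemma~6]{kovalev2026optimal}. The points $\ox_k$ are convex combinations of points of $Q_\cR$, so $\ox_k\in Q_\cR$ and $r_k=f(\ox_k)-f^*\geq0$. By \eqref{eq:fk} and convexity,
\[
  f_k(x_{k+1})-f_k(x^*)\geq\alpha_k^2r_{k+1}-(\alpha_k^2-\alpha_k)r_k.
\]
We have $\alpha_0=1$, and $\alpha_k^2-\alpha_k\leq(\alpha_k-\frac12)^2=\alpha_{k-1}^2$ for $k\geq1$. Therefore
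\begin{equation}\label{eq:telescope}
  \alpha_K^2r_{K+1}\leq\msum_k[f_k(x_{k+1})-f_k(x^*)].
\end{equation}

\textbf{A bound for every realization.}
Define the noise vectors $e_k=g_k-\nabla f_k(x_k)$ and $\te_k=\tg_{k+1}-\nabla f_k(x_{k+1})$, and put
\[
  M=\msum_k\bigl[\ip{e_k}{x_k-x^*}+\ip{\te_k}{x_{k+1}-x_k}\bigr],\qquad V=(K+1)\alpha_K^2.
\]
With the points $w_k$ of Lemma~\ref{lem:points}, we have
\begin{align*}
  \alpha_K^2r_{K+1}
  &\at{a}{\leq}\msum_k\Bigl[\ip{g_k-e_k}{w_k-x^*}+\ip{\tg_{k+1}-\te_k}{x_{k+1}-w_k}+\tfrac{\cL\alpha_K^{1-\nu}}{1+\nu}\norm{w_k-x_k}_{\mB}^{1+\nu}\Bigr]\\
  &\at{b}{\leq}\delta\cR\dim\cX-M+\msum_k\ip{\te_k-e_k}{w_k-x_k}+\tfrac{\cL\alpha_K^{1-\nu}}{1+\nu}\msum_k\norm{w_k-x_k}_{\mB}^{1+\nu}\\
  &\at{c}{\leq}\delta\cR\dim\cX-M+5\cR\bigl[\msum_k\sqn{\te_k-e_k}_{\mB^{-1}}\bigr]^{1/2}+\tfrac{\cL(5\cR)^{1+\nu}}{1+\nu}V^{(1-\nu)/2},
\end{align*}
where (a) uses \eqref{eq:telescope}, the sum of the three inequalities \eqref{eq:three} at $w=w_k$, and $\alpha_k\leq\alpha_K$; (b) uses the first bound in \eqref{eq:points}; and (c) uses the second bound in \eqref{eq:points}, with the Cauchy--Schwarz inequality for the first sum and the concavity of $t\mapsto t^{(1+\nu)/2}$ for the second.

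\textbf{Expectations.}
The last bound does not involve $w_k$. Order the samples as $\xi_0,\xi'_1,\xi_1,\xi'_2,\ldots$. The samples before $\xi_k$ determine $x_k$ and $f_k$, and the samples before $\xi'_{k+1}$ also determine $e_k$ and $x_{k+1}$. By Assumption~\ref{ass:noise}, each of $e_k$ and $\te_k$ has mean zero given the samples that precede it. Since the iterates are bounded, it follows that $\E M=0$. It also follows that
\[
  \E\sqn{\te_k-e_k}_{\mB^{-1}}=\E\sqn{\te_k}_{\mB^{-1}}+\E\sqn{e_k}_{\mB^{-1}}\leq2\sigma^2\alpha_K^2.
\]
Jensen's inequality and the bound $5^{1+\nu}/(1+\nu)\leq25/2$ now give
\begin{equation}\label{eq:final}
  \alpha_K^2\,\E r_{K+1}\leq\delta\cR\dim\cX+5\sqrt2\,\sigma\cR V^{1/2}+\tfrac{25}{2}\cL\cR^{1+\nu}V^{(1-\nu)/2}.
\end{equation}
Dividing by $\alpha_K^2$ and using $\alpha_K\geq(K+1)/2$ proves \eqref{eq:main}. Requiring each of its three terms to be at most $\epsilon/3$ proves \eqref{eq:complexity}.\qed

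\end{document}
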